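# The discrete Coulomb friction problem with Gaussian data: a sharp existence threshold and size-independent convergence

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, Painlevé's paradox, second-order cone programming, fixed-point iteration, phase transition, Kac–Rice formula

**MSC (2020)** 70F40, 90C33, 90C25, 60B20

This paper studies one time step of a three-dimensional system with $m$ degrees of freedom and $n$ contacts obeying the exact Coulomb law. The contact matrix and the free contact velocity have independent standard Gaussian entries, and $m/n\to\beta$. For friction coefficients $\mu\le\mu_c\approx0.38$, we find the exact threshold in $\beta$ for solvability. Below it there is no solution. Above it there is exactly one, and the same kinematics admits a solution for every mass matrix and every load. For $\mu>0$, the threshold is strictly lower than that of the kinematic criterion of Acary, Cadoux, Lemaréchal and Malick. We also prove, for every $\mu$ and for $\beta$ above an explicit bound, that their fixed-point iteration converges linearly, when it is run with continuation in $\mu$ and damped if necessary. The number of convex subproblems does not depend on the size of the system. These statements hold with probability exponentially close to one.

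## 1 Introduction, motivations

A time-stepping scheme for bodies in frictional contact must solve a nonmonotone complementarity problem at every step. This *incremental problem* can have no solution, one, or many. Acary, Cadoux, Lemaréchal and Malick [ACLM11] rewrote it as an equation $s=F(s)$, where evaluating $F$ means solving a convex second-order cone program. They deduced existence under a kinematic assumption, which they expected to hold very often. In their experiments, the number of successive approximations grew with the friction coefficient but not with the size of the system. They left convergence open.

This raises two questions. How far beyond the kinematic assumption is the problem solvable? Can the iteration count be independent of the size, even when the contacts are redundant and the friction is not small? We study both for typical data, meaning Gaussian data of large dimension.

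**Existence and uniqueness.** For polyhedral friction cones, existence results come from linear complementarity theory [ST96]. For the exact cone, the standard sufficient conditions are those of [KP98] and [ACLM11]. They ask that the kinematics allow every relative velocity to lie in the dual friction cone, and they differ only in borderline cases. The obvious necessary condition is that penetration can be avoided. Between the two lies the region where Painlevé's paradox may occur. Classical uniqueness results, such as [Has83], need independent constraints and a friction coefficient that is small relative to the conditioning. At the acceleration level, deciding existence is NP-complete [Bar91].

**Numerical resolution.** Anitescu and Hart [AH04] analyze a related iteration for polyhedral cones, under a smallness condition on friction that depends on the configuration. The splitting of [ACLM11] remains in use for the exact cone. The recent solver [SFAP26] is built on it, and its convergence is established empirically.

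**Random data.** Random instances are a classical way to study a problem beyond its worst case [Sma83]. Without friction, our existence question is that of the perceptron [Cov65], which also serves as a model of jamming [FP16]. For convex cones, thresholds are given by the statistical dimension [ALMT14], but this theory does not apply to Coulomb's law.

Our counting method is the Kac–Rice formula. It was used for non-gradient systems in [Fyo16], and for the complementarity problems of ecology in [RRBBT23]; see also [AHMN23]. The strategy of locating solutions by a first moment and then analyzing their neighborhood is familiar from mean-field inference [CFM23]. We know of no earlier result of this kind for Coulomb friction.

**Contributions and outline of the paper.** Write $\mu=\tan\varphi$ and $\kappa=\frac32-\cos\varphi$, and set

$$
\beta_{\rm ex}=\kappa+\frac\mu2(1-\sin\varphi),\qquad
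\beta_{\rm st}=\kappa+\frac{\mu^2}2\operatorname{arsinh}\frac1\mu,\qquad
\beta_{\rm kin}=\kappa+\sin\varphi. \tag{1.1}
$$

All three equal $\frac12$ at $\mu=0$. Let $\mu_c\approx0.38$ be the root of $\mu\operatorname{arsinh}(1/\mu)=1-\sin\varphi$. For three-dimensional Gaussian data with $m/n\to\beta$, the following hold with probability exponentially close to one.

1. The kinematic assumption holds if $\beta>\beta_{\rm kin}$ and fails if $\beta<\beta_{\rm kin}$ (Proposition 2.2).
2. For $0<\mu\le\mu_c$, the true threshold is the smaller number $\beta_{\rm ex}$. Below it there is no solution. Above it the solution is unique, and existence persists for all mass matrices and loads (Theorem 5.2).
3. For any $\mu>0$ and $\beta>\max(\beta_{\rm ex},\beta_{\rm st})$, damped successive approximations with continuation in $\mu$ reach relative accuracy $\varepsilon$ after $O(1+\log(1/\varepsilon))$ convex programs, uniformly in $n$. The rate is explicit. If $\mu\le\sqrt3$, this covers every $\beta>\beta_{\rm kin}$, and no damping is needed there (Theorem 4.5).

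Section 2 sets up the model. Section 3 compares solutions with standard Gaussian vectors. Section 4 proves convergence, and Section 5 proves the threshold. Section 6 gives numerical values and discusses the scope of the results.

## 2 The incremental problem with random data

### 2.1 Elements of modeling

Each contact is written in a local frame with unit normal $e$. For $x\in\mathbb R^3$ we put $x_N=x\cdot e$ and $x_T=x-x_Ne$. Coulomb's law for a relative velocity $u$ and an impulse $r$ is the set $\mathcal C_\mu$ defined by

$$
0\le u_N\perp r_N\ge0,\qquad \|r_T\|\le\mu r_N,\qquad \|u_T\|\,r_T=-\mu r_Nu_T .
$$

Let $N=3n$. Given $H\in\mathbb R^{N\times m}$, $w\in\mathbb R^N$, $f\in\mathbb R^m$ and a symmetric positive definite $M$, the incremental problem is

$$
Mv+f=H^\top r,\qquad u=Hv+w,\qquad (u^i,r^i)\in\mathcal C_\mu\quad(i=1,\dots,n). \tag{2.1}
$$

Replacing $(H,w)$ by $(HM^{-1/2},\,w-HM^{-1}f)$ puts any instance in the normal form

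$$
v=H^\top r,\qquad u=Wr+w,\qquad (u^i,r^i)\in\mathcal C_\mu,\qquad\text{where } W=HH^\top. \tag{2.2}
$$

Let $K=\{x:\ x_N\ge0,\ \|x_T\|\le\mu x_N\}$ and $L=K^n$, with dual cone $L^*$. For $s\in\mathbb R^n$, write $se=(s^ie)_i$. The convex subproblem of [ACLM11] is

$$
\min\ \tfrac12\|v\|^2\quad\text{subject to}\quad Hv+w+\mu se\in L^*. \tag{2.3}
$$

Its minimizer $v(s)$ defines $F_\mu(s)=\big(\|(Hv(s)+w)^i_T\|\big)_i$. A *multiplier* is a vector $r$ such that

$$
L^*\ni Wr+w+\mu se\perp r\in L. \tag{2.4}
$$

Multipliers form a convex set, and each gives $v(s)=H^\top r$. By [ACLM11, Lemma 3.1], which rests on [DSF98], the solutions of (2.2) are exactly the multipliers at fixed points of $F_\mu$. We study the iteration

$$
s_{k+1}=(1-\omega)s_k+\omega F_\mu(s_k),\qquad 0<\omega\le1. \tag{2.5}
$$

The case $\omega=1$ is the method tested in [ACLM11].

**Standing assumption.** The entries of $H$ and $w$ are independent standard Gaussian variables, and $n\to\infty$ with $m/n\to\beta\in(0,\infty)$.

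An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$, for some $c>0$ and all large $n$. The letters $c,C$ denote positive constants independent of $n$. We freely use that $\|W\|\le Cn$ and $\|w\|^2\le Cn$ w.o.p. For $\beta<3$, the kernel of $W$ has dimension proportional to $n$, so the contacts are highly redundant.

### 2.2 A parametrization of Coulomb's law

Let $\eta(x)$ be the sum of $x_N^+e$ and the projection of $x_T$ onto the disc of radius $\mu x_N^+$. As in [AC91], $(u,r)\in\mathcal C_\mu$ if and only if $r=\eta(r-u)$. Hence

$$
x\mapsto(u,r)=(\eta(x)-x,\ \eta(x)) \tag{2.6}
$$

is a bijection from $\mathbb R^3$ onto $\mathcal C_\mu$. The set $\mathcal C_\mu$ is closed and invariant under separate positive scalings of $u$ and $r$. On it $r\cdot u\le0$, which means $\|\eta(x)\|^2\le x\cdot\eta(x)$.

Call $x$ *generic* if $x_N\ne0$, $x_T\ne0$ and $\|x_T\|\ne\mu x_N$. At such a point, the Jacobian $G(x)$ of $\eta$ is

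$$
G=\begin{cases}
0& x_N<0\quad\text{(take-off)},\\
I& \|x_T\|<\mu x_N\quad\text{(sticking)},\\
(e-\mu t)e^\top+\rho\,t't'^\top&\text{otherwise (sliding)},
\end{cases}
$$

where $t=-x_T/\|x_T\|$, $t'=e\times t$ and $\rho=\mu x_N/\|x_T\|\in[0,1)$. In all three cases,

$$
Gr=r,\qquad Gu=0. \tag{2.7}
$$

Set $\psi=\|G\|_F^2-\operatorname{tr}G$. It equals $\mu^2-\rho(1-\rho)$ for sliding, and $0$ otherwise. On $\mathbb R^N$, $\eta$ acts contact by contact and $G$ is block diagonal. We write $\Pi_K$ for the projection onto $K$.

**Lemma 2.1** (Gaussian averages) *For a standard Gaussian $x\in\mathbb R^3$,*

$$
\mathbb P(\text{sliding})=\tfrac12\cos\varphi,\qquad
\mathbb E\big[x_N(\|x_T\|-\mu x_N);\ \text{sliding}\big]=\tfrac12(1-\sin\varphi),
$$

$$
\mathbb E\|\eta\|^2=\kappa,\qquad
\mathbb E\,x\cdot\eta=\mathbb E\operatorname{tr}G=\beta_{\rm ex},\qquad
\mathbb E\|G\|_F^2=\beta_{\rm st},\qquad
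\mathbb E\|\Pi_Kx\|^2=\beta_{\rm kin}.
$$

*The three functions (1.1) increase with $\mu$, and $\mathbb E\psi\le0$ if and only if $\mu\le\mu_c$. Moreover $\beta_{\rm ex}-\kappa\le\frac12\sin\varphi$, and $\beta_{\rm st}\le\beta_{\rm kin}$ for $\mu\le\sqrt3$.*

*Proof.* The angle $\vartheta$ between $x$ and $e$ has density $\frac12\sin\vartheta$ and is independent of $\|x\|$, with $\mathbb E\|x\|^2=3$. Sticking means $\vartheta<\varphi$. Sliding means $\varphi<\vartheta<\pi/2$, and then $\rho=\mu\cot\vartheta$. Integration gives the first line, as well as

$$
\mathbb E[\rho;\text{sliding}]=\tfrac\mu2(1-\sin\varphi),\qquad
\mathbb E[\rho^2;\text{sliding}]=\tfrac{\mu^2}2\big(\operatorname{arsinh}\tfrac1\mu-\cos\varphi\big),
$$

and $\mathbb E[\|\eta\|^2;\text{sliding}]=\frac12\cos\varphi$. The averages involving $\eta$ and $G$ follow. Similarly,

$$
\mathbb E\|\Pi_Kx\|^2=\tfrac32(1-\cos\varphi)+\tfrac32\int_0^{\pi/2}\cos^2\alpha\,\sin(\alpha+\varphi)\,d\alpha=\beta_{\rm kin}.
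$$

We have $2\,d\beta_{\rm ex}/d\varphi=\sin\varphi+(1+\sin\varphi)^{-1}>0$. The function $\mu\operatorname{arsinh}(1/\mu)$ increases, because $\operatorname{arsinh}(1/\mu)>\cos\varphi$. This gives the monotonicity and the sign of $\mathbb E\psi=\beta_{\rm st}-\beta_{\rm ex}$. The last two claims follow from $1-\sin\varphi\le\cos\varphi$ and $\operatorname{arsinh}(1/\mu)\le1/\mu$. ∎

### 2.3 The kinematic assumption

The kinematic assumption of [ACLM11] is

$$
w\in\operatorname{Im}H+L^*. \tag{2.8}
$$

Its variants replace the right-hand side by a slightly smaller set or by its closure. For $\mu=0$, it says that penetration can be avoided.

**Proposition 2.2** (Kinematic threshold) *If $\beta>\beta_{\rm kin}$, then $\operatorname{Im}H+L^*=\mathbb R^N$ w.o.p. If $\beta<\beta_{\rm kin}$, then $w\notin\operatorname{cl}(\operatorname{Im}H+L^*)$ w.o.p.*

*Proof.* The statistical dimension of a closed convex cone is the mean squared norm of the projection of a standard Gaussian vector onto it. It is $n\beta_{\rm kin}$ for $L$ and $N-n\beta_{\rm kin}$ for $L^*$. By [ALMT14, Theorem I], a uniformly random subspace meets a cone only at $0$, w.o.p., when its dimension and the statistical dimension of the cone add up to at most $N-cn$.

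If $\beta>\beta_{\rm kin}$, this gives $\ker H^\top\cap L=\{0\}$, and the claim follows by duality. If $\beta<\beta_{\rm kin}$, it gives $(\operatorname{Im}H+\mathbb Rw)\cap L^*=\{0\}$. Then $\operatorname{Im}H+L^*$ is closed. It does not contain $w$, since $w\notin\operatorname{Im}H$ almost surely. ∎

## 3 Counting the solutions

By (2.6), the solutions of (2.2) correspond to the solutions $x\in\mathbb R^N$ of

$$
\Psi(x):=\eta(x)-x-W\eta(x)=w .
$$

The map $\Psi$ is Lipschitz, so almost surely all components of all solutions are generic. A solution with $r=0$ exists with probability $2^{-n}$, and we discard this event. Up to sign, the Jacobian determinant of $\Psi$ is

$$
D(x)=\det\big(I-G(x)+WG(x)\big).
$$

### 3.1 Preliminary results on the Jacobian

The first lemma shows how the curvature of the cone, through the term $\rho(1-\rho)$, offsets the asymmetry $\mu^2$ of Coulomb's law. Its proof computes moments of Wishart minors, in the spirit of [DMO08].

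**Lemma 3.1** (Second moment) *Let $g\in\mathbb R^N$ have generic components, let $G=G(g)$ and let $\chi>0$. Then*

$$
\big(\mathbb E\det(I-G+WG/\chi)^2\big)^{1/2}\le(m+2)\,m!\,\chi^{-m}e^{\chi}\,\Theta,
\qquad
\Theta^2:=\int_0^1e^{-\theta\chi}\prod_{i=1}^n\big(1+\theta\psi(g^i)\big)\,d\theta .
$$

*Proof.* Use the frame $(e,t,t')$ at each sliding contact. In these frames, the rows of $H$ are still independent standard Gaussian vectors of $\mathbb R^m$. Subtract $\mu$ times each $t$-column from the corresponding $e$-column. The three columns of a sliding contact become

$$
W(e-\mu t)/\chi,\qquad t,\qquad(1-\rho)t'+\rho Wt'/\chi .
$$

Let $I_0$ consist of all indices of sticking contacts and the normal indices of sliding contacts. Expanding the columns gives

$$
\det(I-G+WG/\chi)=\sum_{J,R}(-\mu)^{|J|}\,\pi_R\,\chi^{-k}\,\Delta_{J,R}.
$$

Here $J$ and $R$ run over sets of sliding contacts, and $k=|I_0|+|R|$. The weight $\pi_R$ is the probability of obtaining $R$ when each sliding contact $i$ is chosen independently with probability $\rho_i$. The minor $\Delta_{J,R}$ of $W$ has as rows $I_0$ and the $t'$-indices of $R$. Its columns are the same, except that $t$ replaces $e$ at the contacts of $J$. It vanishes if $k>m$.

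Changing the sign of a $t$-row of $H$ shows that terms with different $J$ are orthogonal. Fix $J,R,R'$ with $k,k'\le m$, where $k'=|I_0|+|R'|$. Set $j=|J|$ and $l=|I_0|+|R\cap R'|$, and write $(m)_k=m!/(m-k)!$. We claim that

$$
\mathbb E\,\Delta_{J,R}\Delta_{J,R'}=(m)_{l-j}(m+2)_{l-j}\cdot(m-l)_{k-l}(m-l)_{k'-l}\cdot j!\,(m-l+j)_j. \tag{3.1}
$$

Each minor is an inner product of two wedge products of rows of $H$. The three groups of factors in (3.1) arise as follows.

- There are $l-j$ rows common to all four wedge products. Their squared Gram determinant has mean $(m)_{l-j}(m+2)_{l-j}$. Projecting them out leaves independent standard Gaussian vectors in dimension $m-l+j$.
- For $j$-vectors $Y,Y'$ and a standard Gaussian $z$ in dimension $p$, we have $\mathbb E\langle z\wedge Y,z\wedge Y'\rangle=(p-j)\langle Y,Y'\rangle$. Applying this repeatedly to the rows of $R\setminus R'$ and $R'\setminus R$ gives the second group.
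- What remains is the squared inner product of two independent wedge products of $j$ Gaussian vectors. Its mean is $j!\,(m-l+j)_j$.

Rearranging (3.1), we get

$$
\mathbb E\,\Delta_{J,R}\Delta_{J,R'}
=(m)_k(m)_{k'}\frac{(m+1)(m+2)\,j!\,(m-l)!}{(m-l+j+2)!}
\le(m+2)^2(m)_k(m)_{k'}\int_0^1\theta^j(1-\theta)^{m-l}d\theta .
$$

Put $\sigma=\sqrt{1-\theta}$. Then $(1-\theta)^{m-l}=\sigma^{m-k}\sigma^{m-k'}\sigma^{|R\triangle R'|}$, and

$$
(m)_k\chi^{-k}\sigma^{m-k}=m!\,\chi^{-m}\frac{(\sigma\chi)^{m-k}}{(m-k)!}\le m!\,\chi^{-m}e^{\sigma\chi}.
$$

The sum over $J,R,R'$ now factorizes over the sliding contacts. The second moment is thus at most

$$
\big((m+2)m!\,\chi^{-m}e^\chi\big)^2\int_0^1e^{-2(1-\sigma)\chi}\prod_{\rm sliding}(1+\mu^2\theta)\big(1-2(1-\sigma)\rho_i(1-\rho_i)\big)\,d\theta .
$$

We conclude with $2(1-\sigma)\ge\theta$ and $(1+\mu^2\theta)(1-\theta\rho(1-\rho))\le1+\theta\psi$. ∎

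Now fix $x$ with generic components and $r=\eta(x)\ne0$. Let $\hat r=r/\|r\|$, $P=I-\hat r\hat r^\top$, $v=H^\top r$ and $\xi=Hv/\|v\|$. Since $PH$ is independent of $v$, we can write

$$
W=\xi\xi^\top+P\tilde H\tilde H^\top P,\qquad \xi=\sqrt y\,\hat r+P\xi,\qquad y=\|v\|^2/\|r\|^2. \tag{3.2}
$$

Here $y$, $P\xi$ and $\tilde H$ are independent. The variable $y$ is chi-square with $m$ degrees of freedom, $P\xi$ is standard Gaussian in $r^\perp$, and $\tilde H$ is a standard Gaussian $N\times(m-1)$ matrix.

**Lemma 3.2** (Dependence on $\xi$) *There is a vector $d$, depending only on $x$ and $\tilde H$, such that $m\,\mathbb E\|d\|^2\le\mathbb ED(x)^2$ and*

$$
|D(x)|\le\sqrt y\,\|d\|\,\min\big(\|\xi\|,\ \|\Psi(x)\|/\|v\|\big).
$$

*Proof.* Let $Z=I-G+P\tilde H\tilde H^\top PG$. By (2.7), $Zr=0$ and $Zu=u$. Hence $\operatorname{adj}Z=\hat r\,d^\top$ for some $d$. From $d^\top Z=0$ we get $d\cdot u=0$. Therefore

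$$
D=\det(Z+\xi\xi^\top G)=\xi^\top G(\operatorname{adj}Z)\,\xi=\sqrt y\;d\cdot\xi .
$$

Since $\Psi(x)=u-\|v\|\xi$, we also have $d\cdot\xi=-d\cdot\Psi(x)/\|v\|$. Finally,

$$
\mathbb ED^2=\mathbb Ey^2\,\mathbb E(d\cdot\hat r)^2+\mathbb Ey\,\mathbb E\|Pd\|^2\ge m\,\mathbb E\|d\|^2.\qquad∎
$$

### 3.2 Reduced coordinates

To a triple $(u,r,v)$ with $(u,r)\in\mathcal C_\mu^n$ and $r\ne0$, we attach $a=1+\|v\|^2$ and the unique $\chi>0$ such that

$$
\chi+\tau=m,\qquad\text{where }\tau=\frac{\chi^2\|r\|^2-\chi\,r\cdot u}{a}. \tag{3.3}
$$

The number $\chi$ plays the role of the effective compliance of one contact, as in the cavity method. We also set

$$
g=\frac{\chi r-u}{\sqrt a},\qquad\bar y=\frac{my}{\chi^2},\qquad q=\frac{\|\eta(g)\|^2}m .
$$

The scaling invariance of $\mathcal C_\mu$ gives

$$
\chi r=\sqrt a\,\eta(g),\qquad u=\sqrt a\,(\eta(g)-g),\qquad\tau=g\cdot\eta(g),\qquad1-\frac1a=q\bar y. \tag{3.4}
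$$

Call $(g,a)$ *admissible* if $g$ has generic components, $0<g\cdot\eta(g)<m$ and $a>1$. Then $0<q<1$. By (3.3) and (3.4), the map $(x,y)\mapsto(g,a)$ is a bijection onto the admissible pairs.

For admissible $(g,a)$, let $\mathbb Q_{g,a}$ be the following law of a triple $(W,w,r)$. The vectors $r,u$ are given by (3.4), and $w=u-Wr$. The matrix $W$ is given by (3.2) with

$$
\xi=\sqrt y\,\hat r+\frac{\sqrt{a-1}}a\,Pu+\frac1{\sqrt a}\,Pg', \tag{3.5}
$$

where $g'\in\mathbb R^N$ and $\tilde H$ are independent and standard Gaussian.

We call a solution *tame* if $\mu\le\mu_c$ or $\sum_i\psi(g^i)\le\chi$. In particular, all solutions are tame when $\mu\le\mu_c$.

### 3.3 A transfer principle

The next result says that a tame solution behaves as if $g$ were standard Gaussian and $\bar y$ were $1$.

**Proposition 3.3** (Transfer) *Let $\mathcal A_n$ be a Borel set of triples $(W,w,r)$. Suppose that there are $\varepsilon,c>0$ and sets $\mathcal G_n\subset\mathbb R^N$ of Gaussian measure at least $1-e^{-cn}$ such that, for large $n$,*

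$$
\mathbb Q_{g,a}(\mathcal A_n)\le e^{-cn}\quad\text{for all admissible }(g,a)\text{ with }g\in\mathcal G_n,\ |\bar y-1|\le\varepsilon .
$$

*Then w.o.p. no tame solution of (2.2) satisfies $(W,w,r)\in\mathcal A_n$.*

*Proof.* Let $\mathcal N$ be the number of such solutions if $\|W\|,\|w\|^2\le Cn$, and $0$ otherwise. We bound $\mathbb E\mathcal N$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^N$ and $p_m$ the density of $y$.

*Step 1: the Kac–Rice formula.* The area formula, applied to $\Psi$ for fixed $H$, gives

$$
\mathbb E\mathcal N=\int\mathbb E_H\big[|D(x)|\,\gamma(\Psi(x))\,\mathbf 1\big]\,dx,
$$

where $\mathbf 1$ is the indicator of the conditions defining $\mathcal N$, evaluated at $w=\Psi(x)$. By (3.2), $\Psi(x)=u-yr-\sqrt{a-1}\,P\xi$. The mean of $\gamma(\Psi(x))$ over $P\xi$ is

$$
\phi=(2\pi)^{-N/2}a^{-(N-1)/2}\exp\Big(-\frac{\|Pu\|^2}{2a}-\frac{(u\cdot\hat r-y\|r\|)^2}2\Big).
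$$

Weighting the law of $P\xi$ by $\gamma(\Psi(x))/\phi$ produces (3.5). Hence

$$
\mathbb E\mathcal N=\iint y\,p_m(y)\,\phi\;\mathbb E_{\mathbb Q_{g,a}}\big[|D|\,\mathbf 1\big]\,dx\,\frac{dy}y. \tag{3.6}
$$

*Step 2: the determinant.* For fixed $\chi$, let $\mathcal J=\det(I+(\chi-1)G(x))>0$ be the Jacobian of $x\mapsto\chi r-u$. The chain rule gives

$$
D(x)=\mathcal J\det\big(I-G(g)+WG(g)/\chi\big).
$$

Where $\mathbf 1\ne0$, we have $\|\xi\|^2\le\|W\|\le Cn$, so the minimum in Lemma 3.2 is at most $C\sqrt{n/a}$. Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality yield

$$
\mathbb E_{\mathbb Q_{g,a}}\big[|D|\,\mathbf 1\big]\le Cn\sqrt{y/a}\;\mathcal J\,m!\,\chi^{-m}e^\chi\,\Theta\;\mathbb Q_{g,a}(\mathcal A_n)^{1/2}. \tag{3.7}
$$

*Step 3: the density.* Write $\eta=\eta(g)$. We have $Pu=-\sqrt a\,Pg$ and $g\cdot\hat r=\tau/\|\eta\|$. Also,

$$
u\cdot\hat r-y\|r\|=\sqrt a\,\alpha,\qquad\text{where }\alpha=\|\eta\|(1-y/\chi)-g\cdot\hat r .
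$$

From (3.3) and (3.4), $\alpha+g\cdot\hat r/a=\|\eta\|(1-\bar y)$. Completing the square,

$$
(g\cdot\hat r)^2-a\alpha^2=-a\|\eta\|^2(1-\bar y)^2+2\tau-\frac{2\tau y}\chi-\frac{\tau^2y}{\chi^2}.
$$

Since $y(1+\tau/\chi)^2=m\bar y$ and $y\,p_m(y)$ is proportional to $y^{m/2}e^{-y/2}$, we obtain the identity

$$
y\,p_m(y)\,\phi\cdot m!\,\chi^{-m}e^\chi
=a^{-(N-1)/2}\gamma(g)\,e^{-a\|\eta\|^2(1-\bar y)^2/2}\cdot m\bar y\,p_m(m\bar y)\cdot\frac{m!\,e^m}{m^m}. \tag{3.8}
$$

By Stirling's formula, the product of the last two factors is at most $Cn(\bar ye^{1-\bar y})^{m/2}$.

*Step 4: the change of variables.* First regard $\chi$ as a free variable. For fixed $\chi$, we have $\mathcal J\,dx\,dy/y=a^{N/2}dg\,da/(a-1)$. Now replace the coordinate $\chi$ by $\chi+\tau$. This has Jacobian $1+\partial_\chi\tau$ at fixed $(x,y)$, and Jacobian $1$ at fixed $(g,a)$. On the level set $\chi+\tau=m$, we therefore get

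$$
\mathcal J\,dx\,\frac{dy}y=(1+\partial_\chi\tau)\,a^{N/2}\,dg\,\frac{da}{a-1},\qquad 1+\partial_\chi\tau\le\frac{2m}\chi. \tag{3.9}
$$

Combine (3.6)–(3.9) and use $\sqrt y/\chi=\sqrt{\bar y/m}$. This gives

$$
\mathbb E\mathcal N\le Cn^3\int\gamma(g)\,\Theta\int(\bar ye^{1-\bar y})^{m/2-1}\,\mathbb Q_{g,a}(\mathcal A_n)^{1/2}\,\Lambda_g(da)\,dg, \tag{3.10}
$$

where the integral is over tame admissible pairs and

$$
\Lambda_g(da)=\bar y^{3/2}e^{1-\bar y}\,e^{-amq(1-\bar y)^2/2}\,\frac{da}{a-1}.
$$

*Step 5: integration.* We bound the mass of $\Lambda_g$. Since $da/(a-1)=a\,d\bar y/\bar y$, the range $a\le2$ contributes at most $C$. Let $a_0=2/(1-q)^2$. The range $2\le a\le a_0$ contributes at most $C\log a_0$. For $a\ge a_0$, we have $q(\bar y-1)=1-q-1/a\ge(1-q)/2$. The last exponential is then at most $e^{-a/(4a_0)}$, so this range contributes at most $C$. The total mass is at most $C\ell$, where $\ell=1+|\log(1-q)|$.

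Given the direction of $g$, the number $q$ is a fixed multiple of $\|g\|^2$. The density of $\log\|g\|^2$ is at most $C\sqrt n$. Hence $\mathbb E[\ell^4;\,0<q<1]\le C\sqrt n$.

Next, $\int\gamma\,\Theta^2\le1$ over the domain of integration. If $\mu\le\mu_c$, this follows from $\chi>0$ and

$$
\mathbb E\prod_i\big(1+\theta\psi(g^i)\big)=(1+\theta\,\mathbb E\psi)^n\le1 .
$$

Otherwise, tameness gives $\Theta\le1$ pointwise.

For $g\in\mathcal G_n$, the inner integrand of (3.10) is at most $e^{-c'n}$. This follows from the hypothesis when $|\bar y-1|\le\varepsilon$, and from its first factor otherwise. For other $g$, it is at most $1$. Hölder's inequality now gives $\mathbb E\mathcal N\le Cn^4e^{-c''n}$. ∎

Bernstein's inequality provides suitable sets $\mathcal G_n$ for any finite family of empirical averages. This gives two consequences.

**Corollary 3.4** (Non-existence) *If $\mu\le\mu_c$ and $\beta<\beta_{\rm ex}$, then w.o.p. (2.2) has no solution.*

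*Proof.* Take for $\mathcal A_n$ the set of all triples, and $\mathcal G_n=\{g:g\cdot\eta(g)\ge m\}$. By Lemma 2.1, this set has overwhelming Gaussian measure. It contains no admissible $g$, so the hypothesis on $\mathbb Q_{g,a}$ is void. ∎

**Corollary 3.5** (Law of large numbers) *Let $\beta>\beta_{\rm ex}$ and $\varepsilon>0$, and let $\phi$ be a Borel function on $\mathbb R^3$ of at most quadratic growth. W.o.p., for every tame solution, the numbers*

$$
\frac1n\sum_i\phi(g^i),\qquad\frac\chi n,\qquad a
$$

*are within $\varepsilon$ of the Gaussian mean of $\phi$, of $\beta-\beta_{\rm ex}$, and of $\beta/(\beta-\kappa)$, respectively.*

*Proof.* Let $\mathcal G_n$ be the set where the empirical averages of $\phi$, $x\cdot\eta$ and $\|\eta\|^2$ are close enough to their means. Use $\chi=m-g\cdot\eta(g)$ and $a=(1-q\bar y)^{-1}$. ∎

## 4 Convergence of the fixed-point iteration

For $\beta>\max(\beta_{\rm ex},\beta_{\rm st})$, define

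$$
\zeta_0=\Big(\mu^2+\frac{2(\beta-\beta_{\rm st})}{\cos\varphi}\Big)^{1/2},\qquad
\lambda_+=\sin^2\varphi+\frac{\mu\cos^2\varphi}{\zeta_0},\qquad
\lambda_-=\sin^2\varphi-\frac{\beta_{\rm ex}-\kappa}{\beta-\beta_{\rm ex}}\cos^2\varphi,
$$

$$
\varrho(\mu,\omega)=\max\big\{1-\omega(1-\lambda_+),\ \omega(1-\lambda_-)-1\big\}. \tag{4.1}
$$

Note that $\lambda_-\le\sin^2\varphi\le\lambda_+<1$.

In §§4.1–4.3 we fix a compact interval $\mathcal I\subset[0,\infty)$, possibly a single point, on which $\beta>\max(\beta_{\rm ex},\beta_{\rm st})$. We also fix $\omega$ and $\varrho$ with $\max_{\mathcal I}\varrho(\cdot,\omega)<\varrho<1$. Constants are uniform in $\mu\in\mathcal I$.

### 4.1 The response of one contact

Consider a tame solution, with coordinates $(g,a,\chi)$. Put

$$
h^*=\sqrt a\,g,\qquad s^*=(\|u^i_T\|)_i,\qquad A=I-W/\chi .
$$

By Corollary 3.5, w.o.p. $\|A\|\le C$ and $\|h^*\|+\|s^*\|\le C\sqrt n$. For one contact and any friction coefficient, define

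$$
\Phi_1(h,s)=\Pi_K(h-\mu se),\qquad\Phi_2(h,s)=\|(\Phi_1(h,s)-h)_T\| .
$$

Set $h=\chi r-(Wr+w)$. By Moreau's decomposition, (2.4) is equivalent to

$$
h=A\,\Phi_1(h,s)-w,\qquad\chi r=\Phi_1(h,s), \tag{4.2}
$$

and then $F_\mu(s)=\Phi_2(h,s)$.

The map $\Phi=(\Phi_1,\Phi_2)$ is explicit. Let $p=h-\mu se$. If $p\in K$, then $\Phi=(p,0)$. If $p\in-K^*$, then $\Phi=(0,\|h_T\|)$. Otherwise, with $t=-h_T/\|h_T\|$,

$$
\Phi=\big((b\cdot p)\,b,\ -\cos\varphi\;b'\cdot p\big),\qquad b=\cos\varphi\,e-\sin\varphi\,t,\quad b'=\sin\varphi\,e+\cos\varphi\,t .
$$

Both components are $1$-Lipschitz in $h$. In $s$, $\Phi_1$ is $\mu$-Lipschitz and $\Phi_2$ is $\sin^2\varphi$-Lipschitz. Changing $\mu$ to $\mu'$ changes $\Phi$ by at most $C|\mu'-\mu|(\|h\|+|s|)$.

Linearize the recursion $s_{k+1}=(1-\omega)s_k+\omega\Phi_2(h_k,s_k)$ at the solution. View it as a linear system with input $\Delta h_k$, output $\Delta\Phi_{1,k}$ and zero initial state. For a sliding contact it reads

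$$
\Delta s_{k+1}=(1-\omega\cos^2\varphi)\Delta s_k-\omega\cos\varphi\;b'\cdot\Delta h_k,\qquad
\Delta\Phi_{1,k}=(bb^\top+\rho\,t't'^\top)\Delta h_k-\sin\varphi\,\Delta s_k\,b .
$$

With the transform $\sum_kx_kz^{-k}$, its transfer function is

$$
G_z=bb^\top+\rho\,t't'^\top+\zeta\,bb'^\top,\qquad\zeta=\frac{\omega\sin\varphi\cos\varphi}{z-1+\omega\cos^2\varphi}.
$$

The transfer function is $I$ for sticking and $0$ for take-off. We also write $G_z$ for the block diagonal matrix formed from all contacts. It satisfies $G_zr=r$ and $\operatorname{tr}G_z=\operatorname{tr}G(g)$.

For $|z|\ge\varrho$, including $z=\infty$, we have

$$
\beta_{\rm st}+\tfrac12(|\zeta|^2-\mu^2)\cos\varphi\le\beta-c,\qquad
\Big|1+\zeta\,\frac{1-\sin\varphi}{2(\beta-\beta_{\rm ex})}\Big|\ge c. \tag{4.3}
$$

Indeed, $\varrho>1-\omega(1-\lambda_+)$ implies $|\zeta|<\zeta_0$, which is the first inequality in strict form. The second expression can vanish only at $z=1-\omega(1-\lambda_-)$, which has modulus less than $\varrho$. Compactness provides $c$.

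### 4.2 The response of the whole system

We use two results of [BBH23]. Let $X=A_0+\sum_\alpha\gamma_\alpha A_\alpha$ be a self-adjoint $d\times d$ matrix, with independent standard Gaussian $\gamma_\alpha$. Let

$$
X_{\rm free}=A_0\otimes1+\sum_\alpha A_\alpha\otimes(l_\alpha+l_\alpha^*),
$$

where the $l_\alpha$ are the creation operators on the full Fock space, so that $l_\alpha^*l_{\alpha'}=\delta_{\alpha\alpha'}$. Put $\sigma^2=\|\sum A_\alpha^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $X$.

- (Theorem 2.1 there.) With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(\sqrt{\mathsf v\sigma}\,(\log d)^{3/4}+\mathsf vt)$ of that of $X_{\rm free}$.
- (Theorem 2.8 there.) The matrix $\mathbb E(\mathrm i\varepsilon-X)^{-1}$ is within $\mathsf v^2\sigma^2\varepsilon^{-5}$, in norm, of the vacuum expectation of $(\mathrm i\varepsilon-X_{\rm free})^{-1}$.

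The Fock space factorization in the next proof is a standard device; see [Leh99]. The dot product of complex vectors is taken bilinear.

**Lemma 4.1** (Unconditioned response) *Let $m'=m-1$ and $c_0>0$. There is $C$ such that the following holds for all small $\varepsilon>0$. Let $G\in\mathbb C^{N\times N}$ and $\chi$ be deterministic, with*

$$
\|G\|\le1/c_0,\qquad\|G\|_F^2\le(1-c_0)m',\qquad\chi\ge c_0m',\qquad|\chi-m'+\operatorname{tr}G|\le\varepsilon m' .
$$

*Let $\tilde A=I-\tilde H\tilde H^\top/\chi$, and let $x,x'$ be unit vectors. For large $n$, with probability at least $1-e^{-c(\varepsilon)n}$, the matrix $\tilde T=(I-\tilde AG)^{-1}\tilde A$ exists, $\|\tilde T\|\le C$ and $|x\cdot\tilde Tx'|\le C\varepsilon$.*

*Proof.* Let $\hat H=\tilde H/\sqrt{m'}$. On $\mathbb C^N\times\mathbb C^N\times\mathbb C^{m'}$, define

$$
X(h,p,v)=\big(p-Gh,\ \ h-p+\hat Hv,\ \ (\chi/m')v-\hat H^\top p\big).
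$$

If $X$ is invertible, then $\tilde T$ exists and is the $(1,1)$ block of $X^{-1}$. Let $X_0$ be $X$ with $\chi$ replaced by $m'-\operatorname{tr}G$. As $\|X-X_0\|\le\varepsilon$, it suffices to prove the corresponding bounds for $X_0^{-1}$. Set

$$
B(h,p,v)=(p-Gh,\ h,\ v),\qquad Z(h,p,v)=(0,\ \hat Hv,\ -\hat H^\top p).
$$

Then $B^{-1}(y_1,y_2,y_3)=(y_2,\ y_1+Gy_2,\ y_3)$, whose $(1,1)$ block is zero. A direct computation gives

$$
X_0=B+Z+\mathbb E[ZB^{-1}Z].
$$

Split $Z_{\rm free}=Z_++Z_-$ into its creation and annihilation parts. Then $Z_-B^{-1}Z_+=\mathbb E[ZB^{-1}Z]$, so

$$
(X_0)_{\rm free}=(I+Z_-B^{-1})\,B\,(I+B^{-1}Z_+). \tag{4.4}
$$

We have $\|(B^{-1}Z_+)^k\|^2=\|\mathbb E\,U^*U\|$, where $U=B^{-1}Z_1\cdots B^{-1}Z_k$ and the $Z_j$ are independent copies of $Z$. Up to end factors with bounded second moments, each nonzero block of $U$ is a product of at least $k/2-1$ independent matrices $Y=\hat H_j^\top G\hat H_{j+1}$. These satisfy

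$$
\mathbb E\,Y^*Y=\mathbb E\,YY^*=(\|G\|_F^2/m')\,I .
$$

Hence $\|(B^{-1}Z_+)^k\|^2\le C(1-c_0)^{k/2}$. Taking adjoints, the same argument bounds $(Z_-B^{-1})^k$.

The outer factors in (4.4) are thus inverted by their Neumann series, and $\|(X_0)_{\rm free}^{-1}\|\le C$. In the resulting expansion, creation operators stand to the left of annihilation operators. So the vacuum expectation of the inverse is $B^{-1}$.

Apply the two results of [BBH23] to $\breve X=\left(\begin{smallmatrix}0&X_0\\X_0^*&0\end{smallmatrix}\right)$, for which $\sigma\le C$ and $\mathsf v\le Cn^{-1/2}$. The first gives $\|X_0^{-1}\|\le C$ w.o.p. On that event, $(\mathrm i\varepsilon-\breve X)^{-1}$ is within $C\varepsilon$ of $-\breve X^{-1}$, and the same holds in the free model. The second result identifies the mean of this resolvent up to $o(1)$. Each of its matrix elements is a $C\varepsilon^{-2}n^{-1/2}$-Lipschitz function of $\tilde H$. By Gaussian concentration, any given matrix element of $X_0^{-1}$ is therefore within $C\varepsilon$ of that of $B^{-1}$, with the stated probability. ∎

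For a set $S$ of contacts, $x_S$ and $T_{SS}$ denote restrictions to the coordinates of $S$.

**Lemma 4.2** (Response at a solution) *There is $C$ such that, for every $\varepsilon>0$, there is $\delta>0$ with the following property. For each $\mu\in\mathcal I$, w.o.p., at every tame solution and for all $|z|\ge\varrho$, the matrix $T_z=(I-AG_z)^{-1}A$ exists and*

$$
\|T_z\|\le C,\qquad\|(T_z)_{SS}\|\le\varepsilon\quad\text{whenever }|S|\le\delta n .
$$

*Proof.* We may take $\varepsilon$ small and prove the last bound with $C\varepsilon$. By Proposition 3.3, we may work under $\mathbb Q_{g,a}$. We may also assume that $\bar y$ and finitely many empirical averages of $g$ are as close to their limits as we wish.

Write $G=G_z$ and $\hat\xi=\xi/\sqrt\chi$, so that $W/\chi=\hat\xi\hat\xi^\top+P(I-\tilde A)P$.

*The vector $\hat\xi$.* By (3.5), w.o.p. $\|\hat\xi\|\le C$, and $\hat\xi\cdot\hat r=\sqrt{\bar y\chi/m}\ge c$. For any $R$,

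$$
\|g_S\|^2\le|S|R^2+\sum_i\|g^i\|^2\mathbf 1_{\|g^i\|>R},
$$

and likewise for $g'$. So, for small $\delta$, w.o.p. $\|\hat r_S\|+\|\hat\xi_S\|\le\varepsilon$ whenever $|S|\le\delta n$.

Let $r'\in\mathbb R^N$ have components $\|r^i\|b'$ at sliding contacts and $0$ elsewhere. Then $G^\top r=r+\zeta r'$ and $r'\perp r$. Moreover,

$$
r'\cdot u=\frac a\chi\sum_{\rm sliding}g^i_N(\|g^i_T\|-\mu g^i_N).
$$

Since $\|r'\|\le Cn^{-1/2}$, we have $|r'\cdot g'|\le\varepsilon$ w.o.p. By (3.5) and Lemma 2.1,

$$
r\cdot G\xi=\sqrt{a-1}\,\Big(1+\zeta\,\frac{1-\sin\varphi}{2(\beta-\beta_{\rm ex})}\Big)+O(\varepsilon).
$$

As $a-1\ge c$ and $\|r\|\sqrt\chi\le C$, the second inequality in (4.3) gives

$$
|\hat r\cdot G\hat\xi|\ge c. \tag{4.5}
$$

*The matrix $\tilde T$.* By Lemma 2.1 and the first inequality in (4.3), Lemma 4.1 applies, conditionally on $g'$. The unit vectors supported on at most $\delta n$ contacts are covered by $\frac14$-nets, one for each support, of total size $e^{Cn\delta\log(1/\delta)}$. Take a union bound over these nets and over a finite net of values of $\zeta$. The resolvent identity extends the bounds to the other values of $\zeta$. If $\delta$ is small, then w.o.p. $\|\tilde T\|\le C$ and

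$$
|x\cdot\tilde Tx'|\le C\varepsilon \tag{4.6}
$$

for all $z$, whenever each of $x,x'$ is such a unit vector or one of $\hat r$, $G^\top\hat r$, $G\hat\xi$.

*From $\tilde T$ to $T_z$.* Suppose that $h=Ap$ with $p=Gh+\nu$. Set

$$
h'=\tilde APp,\qquad\alpha_0=\hat r\cdot p,\qquad\alpha_1=-\hat r\cdot h',\qquad\alpha_2=\hat\xi\cdot p .
$$

Using $G\hat r=\hat r$, we find

$$
h=h'+(\alpha_0+\alpha_1)\hat r-\alpha_2\hat\xi,\qquad Pp=Gh'+\nu',\qquad\nu':=\nu+\alpha_1\hat r-\alpha_2G\hat\xi. \tag{4.7}
$$

Thus $h'=\tilde T\nu'$. The definition of $\alpha_1$ and the identity $\hat r\cdot Pp=0$ become

$$
\alpha_1=-\hat r\cdot\tilde T\nu',\qquad\alpha_2\,\hat r\cdot G\hat\xi=\hat r\cdot\nu+\alpha_1+\hat r\cdot G\tilde T\nu' .
$$

By (4.5) and (4.6), $|\alpha_1|+|\alpha_2|\le C\|\nu\|+C\varepsilon(|\alpha_1|+|\alpha_2|)$. So $\alpha_1$, $\alpha_2$, $h'$ and $Pp$ are $O(\|\nu\|)$. So is $\alpha_0$, because $\alpha_0\,\hat\xi\cdot\hat r=\alpha_2-\hat\xi\cdot Pp$. Hence $\|h\|\le C\|\nu\|$. This proves that $I-AG$ is invertible and that $\|T_z\|\le C$.

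If $\nu$ is supported on $S$, then (4.6), (4.7) and the bound on $\hat r_S,\hat\xi_S$ give $\|h_S\|\le C\varepsilon\|\nu\|$. ∎

### 4.3 Local convergence

Near a solution, some contacts change status, and the linearization fails there. The next lemma shows that a small fraction of such contacts is harmless.

**Lemma 4.3** (Small gain) *In a Hilbert space split into two orthogonal parts, labeled $S$ and $S^c$, let $x=T\nu+x_0$. Assume that $\|T\|\le C$, $\|T_{SS}\|\le\varepsilon$ and, for some $\alpha\ge0$,*

$$
\|x_0\|\le C\alpha,\qquad\|\nu_S\|\le C(\|x_S\|+\alpha),\qquad\|\nu_{S^c}\|\le C(\varepsilon\|x\|+\alpha).
$$

*If $\varepsilon$ is small enough in terms of $C$, then $\|x\|\le C'\alpha$, where $C'$ depends only on $C$.*

*Proof.* We have $\|x_S\|\le\varepsilon\|\nu_S\|+C\|\nu_{S^c}\|+C\alpha=O(\varepsilon\|x\|+\alpha)$. Hence $\|\nu\|$, and then $\|x\|$, are $O(\varepsilon\|x\|+\alpha)$. ∎

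**Proposition 4.4** (A basin of fixed relative size) *There are $C,\delta_1,\delta_2>0$ with the following property. For each $\mu\in\mathcal I$, w.o.p., the statements below hold at every tame solution and for all $\mu'\ge0$ with $|\mu'-\mu|\le\delta_2$.*

*(a) Problem (2.2) with coefficient $\mu'$ has a tame solution $\bar r$, whose sliding speeds $\bar s$ satisfy $\|\bar s-s^*\|\le C|\mu'-\mu|\sqrt n$.*

*(b) If $\|s_0-s^*\|\le\delta_1\sqrt n$, then (2.5) with coefficient $\mu'$ is well defined. Each subproblem has a unique multiplier $r_k$, and*

$$
\|s_k-\bar s\|+n\|r_k-\bar r\|\le C\varrho^k\|s_0-\bar s\| .
$$

*Proof.* We use Lemma 4.2 with a number $\varrho_1$ in place of $\varrho$, where $\max_{\mathcal I}\varrho(\cdot,\omega)<\varrho_1<\varrho$. Fix $\varepsilon$ small enough for the two uses of Lemma 4.3 below, and take the corresponding $\delta$. In (4.2), we keep the values of $\chi$ and $A$ of the given solution and use the coefficient $\mu'$ in $\Phi$.

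*Step 1: most contacts are good.* Given $(h,s,\mu')$, call contact $i$ *good* if $(h^i,s^i)$ lies in a ball around $(h^{*i},s^{*i})$ on which $\Phi$ is smooth, with derivative within $\varepsilon$ of the one used in §4.1. We claim that, for every $\delta_0>0$, there is $\delta'>0$ such that at most $\delta_0n$ contacts are bad whenever

$$
\|h-h^*\|,\ \|s-s^*\|\le\delta'\sqrt n,\qquad|\mu'-\mu|\le\delta' .
$$

Indeed, by Corollary 3.5, for small $\alpha$, all but $\delta_0n/2$ contacts satisfy

$$
\|g^i\|\le1/\alpha,\qquad|g^i_N|,\ \|g^i_T\|,\ \big|\|g^i_T\|-\mu g^i_N\big|\ge\alpha .
$$

For these contacts, $(h^{*i},s^{*i},\mu)$ lies in a fixed compact set near which $\Phi$ is smooth. Uniform continuity gives a common radius for the balls. Chebyshev's inequality bounds the number of contacts that leave them.

*Step 2: the subproblems are solvable.* Take $\delta_0=\delta/2$, and let $\mathcal R(h)=h-A\Phi_1(h,s)+w$. Consider two points of the ball $\|h-h^*\|\le\delta'\sqrt n$, and let $S$ be the set of contacts that are bad for either. Write $\Delta\Phi_1=G_\infty\Delta h+\nu$. Then $\|\nu^i\|\le2\|\Delta h^i\|$ on $S$, and $\|\nu^i\|\le\varepsilon\|\Delta h^i\|$ off $S$. Moreover,

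$$
\Delta h=T_\infty\nu+(I+T_\infty G_\infty)\,\Delta\mathcal R .
$$

Lemma 4.3 gives $\|\Delta h\|\le C\|\Delta\mathcal R\|$. By invariance of domain, the image of the ball contains the ball of radius $\delta'\sqrt n/C$ around $\mathcal R(h^*)$. Also,

$$
\|\mathcal R(h^*)\|\le C\big(\|s-s^*\|+|\mu'-\mu|\sqrt n\big).
$$

So, when $\|s-s^*\|/\sqrt n$ and $|\mu'-\mu|$ are small, (4.2) has a locally unique solution. It is unique because multipliers form a convex set. The same estimate shows that $h$, $\chi r$ and $F_{\mu'}$ are $C$-Lipschitz in $s$. At $s=s^*$, they differ from their values at the given solution by at most $C|\mu'-\mu|\sqrt n$.

*Step 3: contraction.* Let $\Gamma=(1-\omega)\,\mathrm{Id}+\omega F_{\mu'}$, and let $U$ be the closed ball of radius $\delta_1\sqrt n$ around $s^*$. Fix an integer $p$. If $\delta_1,\delta_2$ are small in terms of $p$, any two orbits starting in $U$ are defined for $p$ steps. By Step 1 with $\delta_0=\delta/(2p)$, the set $S$ of contacts that are bad at some time $k<p$, on either orbit, has size at most $\delta n$.

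Let $d_k$ and $x_k$ be the differences of $s_k$ and of $h_k$ between the two orbits. For sequences, use the norm $|x|_*^2=\sum_{k<p}\varrho_1^{-2k}\|x_k\|^2$. At every contact,

$$
|d^i_{k+1}|\le(1-\omega\cos^2\varphi')\,|d^i_k|+\|x^i_k\|,\qquad\varphi'=\arctan\mu' .
$$

Since $\lambda_+\ge\sin^2\varphi$, we have $1-\omega\cos^2\varphi'\le\varrho_1-c$. Therefore

$$
|d^i|_*+\varrho_1^{-p}|d^i_p|\le C(|d^i_0|+|x^i|_*). \tag{4.8}
$$

Here and in the next two paragraphs, $C$ does not depend on $p$.

Let $G*x$ be the causal convolution with transfer function $G_z$, and let $\nu=\Delta\Phi_1-G*x$. By (4.8), $|\nu^i|_*\le C(|d^i_0|+|x^i|_*)$ for all $i$. Off $S$, the differences obey the linearized recursion up to errors of size $\varepsilon(\|x^i_k\|+|d^i_k|)$. There we have the better bound $|\nu^i|_*\le C(|d^i_0|+\varepsilon|x^i|_*)$.

By (4.2), $x=A(G*x+\nu)$, that is, $x=T*\nu$. The function $T_z$ is analytic for $|z|\ge\varrho_1$. By Parseval's identity on $|z|=\varrho_1$, the bounds of Lemma 4.2 hold for this convolution in the norm $|\cdot|_*$. Lemma 4.3 gives $|x|_*\le C\|d_0\|$, and (4.8) gives $\|d_p\|\le C\varrho_1^p\|d_0\|$.

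Now choose $p$ with $C\varrho_1^p\le\min(\varrho^p,\frac12)$, then $\delta_1$, then $\delta_2$. The map $\Gamma^p$ is a contraction on $U$, and it moves $s^*$ by $O(|\mu'-\mu|\sqrt n)$. So it maps $U$ into itself and has a unique fixed point $\bar s$ there, at the distance claimed in (a). The point $\Gamma(\bar s)$ lies in $U$ and is also fixed by $\Gamma^p$, so $\Gamma(\bar s)=\bar s$. Together with Step 2, this proves (b) and provides $\bar r$.

*Step 4: tameness.* Between the two solutions, $\chi r$ and $u$ change by $O(|\mu'-\mu|\sqrt n)$, and $v$ changes by $O(|\mu'-\mu|)$. The derivative of $\chi+\tau$ with respect to $\chi$ is at least $1$. By (3.3), the coordinates $\chi/n$ and $g/\sqrt n$ thus change by $O(|\mu'-\mu|)$.

The function $\psi$ is bounded, and it is continuous in $(x,\mu)$ at generic points. As in Step 1, its empirical average changes arbitrarily little if $\delta_2$ is small. At the given solution, $(\chi-\sum_i\psi(g^i))/n$ is close to $\beta-\beta_{\rm st}>0$, by Corollary 3.5. So it stays positive. ∎

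### 4.4 Continuation in the friction coefficient

Given integers $J$ and $k_0$, consider the following procedure.

1. Solve the frictionless problem, and set $s=F_0(0)$.
2. For $j=1,\dots,J-1$, perform $k_0$ iterations of (2.5) with coefficient $\mu_j=j\mu/J$.
3. Iterate (2.5) with coefficient $\mu$. Call $v_k$ and $r_k$ the successive minimizers and multipliers.

**Theorem 4.5** (Size-independent convergence) *Under the standing assumption, let $\mu>0$ and $\beta>\max(\beta_{\rm ex},\beta_{\rm st})$. Let $\omega\in(0,1]$ satisfy*

$$
\varrho(\mu',\omega)<1\quad\text{for all }\mu'\in[0,\mu], \tag{4.9}
$$

*and let $\varrho\in(\varrho(\mu,\omega),1)$. There are $J,k_0,C$, depending only on $\mu,\beta,\omega,\varrho$, such that w.o.p. the procedure is well defined and converges to a solution $(v^*,r^*)$ of (2.2), with*

$$
\|v_k-v^*\|\le C\varrho^k\|v^*\|,\qquad\|r_k-r^*\|\le C\varrho^k\|r^*\|\qquad\text{for all }k .
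$$

*Condition (4.9) holds for all small $\omega$. It holds for $\omega=1$ if, in addition, $\beta\ge\beta_{\rm kin}$.*

*Proof.* By monotonicity of the thresholds, Proposition 4.4 applies on $\mathcal I=[0,\mu]$, with some rate $\varrho'<1$. Choose $J$ and $k_0$ so that its constants satisfy

$$
\mu/J\le\delta_2,\qquad C\mu/J\le\delta_1/2,\qquad2C\varrho'^{\,k_0}\le1. \tag{4.10}
$$

Its conclusions hold w.o.p. at all of the finitely many $\mu_j$.

Since $\beta>\frac12$, the frictionless problem is feasible w.o.p., by Proposition 2.2. It is a convex quadratic program with linear constraints, so it has a multiplier. The first stage thus produces a tame solution at $\mu_0=0$.

Suppose that the current $s$ is within $\delta_1\sqrt n$ of a tame solution at $\mu_j$. By Proposition 4.4 and (4.10), $k_0$ iterations bring it within $\delta_1\sqrt n$ of a tame solution at $\mu_{j+1}$. By induction, the last stage converges at rate $\varrho'$ to a tame solution at $\mu$.

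After a bounded number of steps, the iterates enter the basin given by Proposition 4.4 for $\mathcal I=\{\mu\}$ and the rate $\varrho$. The relative bounds follow, since $\|H\|\le C\sqrt n$, while $\|v^*\|\ge c$ and $\|r^*\|\ge cn^{-1/2}$ by Corollary 3.5.

Finally, $\lambda_+<1$ and $\lambda_-$ is bounded on $[0,\mu]$, so (4.9) holds for small $\omega$. If $\beta\ge\beta_{\rm kin}(\mu)$, then Lemma 2.1 gives $\beta-\beta_{\rm ex}\ge\beta_{\rm ex}-\kappa$ on $[0,\mu]$. Hence $\lambda_-\ge-\cos2\varphi>-1$ for positive friction, while $\lambda_-=0$ without friction. So $\omega=1$ is allowed. ∎

## 5 The threshold for existence and uniqueness

To pass from the normal form to arbitrary masses and loads, we use a standard degree argument.

**Lemma 5.1** (Arbitrary masses and loads) *For almost every $(H,w)$, the following holds. If (2.2) has exactly one solution, then (2.1) has a solution for every symmetric positive definite $M$ and every $f$.*

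*Proof.* Call $(H,w)$ *exceptional* if there are unit vectors $r\in\mathbb R^N$ and $(v,\alpha)\in\mathbb R^{m+1}$ such that

$$
H^\top r=0,\qquad Hv+\alpha w=u,\qquad(u,r)\in\mathcal C_\mu^n. \tag{5.1}
$$

The pairs $(u,r)\in\mathcal C_\mu^n$ with $\|r\|=1$ form a semialgebraic set of dimension $N-1$. For $\alpha\ne0$, there are thus $N+m-1$ parameters, and (5.1) imposes $N+m$ independent linear conditions on $(H,w)$. For $\alpha=0$, there are $N+m-2$ parameters and $N+m-1$ independent conditions. So the exceptional data form a null set.

Let $(H,w)$ be non-exceptional, and join $(I,0)$ to $(M,f)$ by a segment $(M_\theta,f_\theta)$. The solutions along it are the zeros of

$$
x\mapsto\eta(x)-x-HM_\theta^{-1}\big(H^\top\eta(x)-f_\theta\big)-w .
$$

We claim that they are uniformly bounded. From $r\cdot u\le0$, we get $v\cdot M_\theta v+f_\theta\cdot v\le\|w\|\|r\|$. Hence $\|v\|$ and $\|H^\top r\|$ are $O(1+\|r\|^{1/2})$. If $r$ were unbounded, cluster points of $r/\|r\|$ and $(v,1)/\|(v,1)\|$ would satisfy (5.1). So $r$ is bounded, and so are $v$, $u$ and $x$.

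The Brouwer degree on a large ball is therefore independent of $\theta$. For almost every $w$, the map $\Psi$ is smooth with nonzero Jacobian at each preimage of $w$, by the area formula. A unique solution of (2.2) then gives degree $\pm1$. ∎

**Theorem 5.2** (Main result) *Under the standing assumption, let $0<\mu\le\mu_c$.*

*(i) If $\beta>\beta_{\rm ex}$, then w.o.p. (2.2) has exactly one solution, and (2.1) has a solution for every symmetric positive definite $M$ and every $f$.*

*(ii) If $\beta<\beta_{\rm ex}$, then w.o.p. (2.2) has no solution.*

*Proof.* Part (ii) is Corollary 3.4.

For (i), we have $\beta_{\rm st}\le\beta_{\rm ex}$ on $[0,\mu]$. So Theorem 4.5 gives existence, and all solutions are tame. Take the grid $\mu_j$ of (4.10). We prove by induction on $j$ that the solution at $\mu_j$ is unique. By Proposition 4.4(b), a solution is determined by its vector $s$ of sliding speeds. At $\mu_0=0$, this vector is unique, because $F_0$ is constant.

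Assume uniqueness at $\mu_j$, and take two solutions at $\mu_{j+1}$. Apply Proposition 4.4(a) to each, with $\mu'=\mu_j$. Both are within $\delta_1\sqrt n/2$ of the solution at $\mu_j$, hence within $\delta_1\sqrt n$ of each other. By Proposition 4.4(b), the iteration started at the second converges to the first. The second is a fixed point, so they coincide.

Lemma 5.1 completes the proof. ∎

## 6 Illustrations and discussion

### 6.1 Some values

Table 1 evaluates (1.1), together with the rate bound (4.1) of the undamped iteration at $\beta=2$.

| $\mu$ | $\beta_{\rm ex}$ | $\beta_{\rm st}$ | $\beta_{\rm kin}$ | $\varrho(\mu,1)$ at $\beta=2$ |
|---|---|---|---|---|
| 0.1 | 0.550 | 0.520 | 0.604 | 0.07 |
| 0.3 | 0.649 | 0.629 | 0.830 | 0.24 |
| 0.5 | 0.744 | 0.786 | 1.053 | 0.43 |
| 0.9 | 0.906 | 1.145 | 1.426 | 0.73 |

**Table 1** Thresholds and rates. Theorem 5.2 applies to the first two rows, and Theorem 4.5 to all four.

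For $\mu=0.3$, the value used in the main experiment of [ACLM11], there are four regimes.

- For $\beta<0.5$, penetration cannot be avoided.
- For $0.5<\beta<0.649$, it can be avoided, but (2.2) has no solution. Painlevé's paradox is the typical behavior here.
- For $0.649<\beta<0.830$, assumption (2.8) fails, yet a solution exists for all masses and loads.
- For $\beta>0.830$, assumption (2.8) holds.

The normal form has a unique solution in the last two regimes, although $W$ is singular up to $\beta=3$.

### 6.2 Mechanical interpretation

The number $\beta_{\rm ex}=\mathbb E\operatorname{tr}G$ counts constraints per contact: $0$ for take-off, $3$ for sticking, and $1+\rho$ for sliding. The fractional part $\rho$ measures the resistance of a sliding contact to a change of direction. This resembles the generalized isostatic count used for frictional packings [SHS07].

For $0<\mu\le\mu_c$ and $\beta>\beta_{\rm ex}$, Corollary 3.5 gives, in probability,

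$$
\|v^*\|^2\to\frac\kappa{\beta-\kappa},\qquad n\|r^*\|^2\to\frac{\beta\kappa}{(\beta-\kappa)(\beta-\beta_{\rm ex})^2}.
$$

As $\beta$ decreases to $\beta_{\rm ex}$, the velocities stay bounded while the impulses diverge. Existence is lost by jamming.

### 6.3 Comments on the assumptions

When $H$ is injective, solvability for all $M$ and $f$ depends only on the affine space $\operatorname{Im}H+w$, up to scaling. Our model gives this space a uniformly random orientation. For $\mu\le\mu_c$, Theorem 5.2 therefore describes all but an exponentially small fraction of the kinematics of given dimensions. By part (ii), no sufficient condition on $(H,w)$ alone can have a lower threshold.

The results have three limits.

- Contact matrices of real assemblies are sparse and structured. We prove nothing about them, nor about the special case $w=0$ of fixed obstacles.
- For $\mu>\mu_c$, we prove existence and convergence for $\beta>\beta_{\rm st}$, but neither uniqueness nor sharpness. The restriction comes from the inequality $\mathbb E\psi\le0$.
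- The integers $J$ and $k_0$ are not made explicit, and the convex subproblems are assumed to be solved exactly.

## Conclusion

For three-dimensional Gaussian data and $0<\mu\le\mu_c$, the incremental problem passes from no solution to exactly one at $\beta_{\rm ex}$ degrees of freedom per contact. The convex formulation of [ACLM11], with continuation and damping, computes this solution throughout the range $\beta>\beta_{\rm ex}$, using a number of subproblems independent of the size. For larger friction, it computes a solution whenever $\beta>\beta_{\rm st}$.

Natural next steps are to locate the existence threshold for $\mu>\mu_c$, and to treat sparse random contact graphs.
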